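# Smoothness, Rigidity, and Kernel Reconstruction of Hidden Markov Predictive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive states can be learned by regression in a reproducing kernel Hilbert space, and the known convergence rate assumes that the map from pasts to predictions belongs to that space. For the discounted Gaussian kernel of Loomis and Crutchfield, we show that an ergodic finite hidden Markov process satisfies this assumption exactly when it is Markov of finite order. For every other such process, the best approximation of norm $R$ has mean error $\exp(-\Theta(\sqrt{\log R}))$. As a result, the kernel Bayes' rule converges polynomially in the sample size $L$ only if its regularization is as small as $\exp(-c\log^2L)$, and regularization of that order suffices. The cause is a general rigidity: unless the Markov order is finite, hidden Markov predictive states are never an analytic function of a linear filter of the past, nor a smooth function of a stable linear recursion.

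## I. Introduction

A predictive state is the conditional law of a process's future given its past. Loomis and Crutchfield [1] embed these laws in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel that discounts each symbol geometrically with its distance from the present. They then obtain a rate for learning predictive states by the kernel Bayes' rule [2, 3]. Such embeddings underlie several reconstruction algorithms [4, 5].

Their rate [1, Thm. 5] assumes that conditioning takes RKHS functions of the future to RKHS functions of the past. They point out that this can fail, because predictions may depend discontinuously on the past. However, many hidden Markov models (HMMs) have Hölder continuous predictions, and some forget their past far faster than the kernel discounts it. Which HMMs satisfy the assumption, and by how much do the others miss it?

We answer both questions for all ergodic finite HMMs, with no positivity, unifilarity, or aperiodicity condition. Only finite-order Markov processes satisfy the assumption. All others miss it by the same margin, up to a constant in the exponent.

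The assumption is already known to be restrictive in Euclidean settings [6, 7]. Smale and Zhou [8] showed that a fixed Gaussian kernel approximates functions of finite smoothness only logarithmically, and our rate is a sequence-space relative of theirs. The main task here is different, namely to prove that no choice of HMM parameters produces a smooth target of infinite memory. Polynomial rates for misspecified conditional embeddings are known under source conditions [9]. Those conditions imply polynomial approximability, so our lower bound excludes them. Finally, linear filters with polynomial readouts approximate every fading-memory operator [10], and they can decode nearly deterministic HMMs with vanishing error [11]. Our rigidity theorem says when a convergent linear filter with an analytic readout can be exact.

We first prove the rigidity theorem, then derive the approximation and learning rates, and close with examples that delimit the hypotheses.

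## II. Assumptions and preliminaries

### A. Hidden Markov processes

An *HMM* is a finite, strongly connected directed multigraph on a state set $\mathcal S$. Each edge carries a symbol from a finite alphabet $\mathcal X$ and a positive probability, and the probabilities leaving each state sum to one. The symbols read along the stationary walk form a *hidden Markov process*, with word probabilities $P(w)$. Every ergodic process generated by a finite HMM has such a presentation.

We write a past as $x=\dots x_2x_1$, where $x_t$ is the symbol at *lag* $t$. Appending a word $w$ gives the past $xw$, and $[w]$ is the set of pasts ending in $w$. The law of the past is $\mu$, and pasts in its support are *allowed*.

A *hidden past* is a left-infinite path $\sigma=\dots\sigma_2\sigma_1$ of edges. Hidden pasts have law $\mathbf P$ and expectation $\mathbf E$. Every allowed past labels at least one hidden past, and functions of pasts are evaluated on hidden pasts through their labels.

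Let $\eta_w$ be the law of the future given the word $w$, and put $\eta_n[x]=\eta_{x_n\dots x_1}$. The *predictive state* $\epsilon[x]=\lim_n\eta_n[x]$ exists almost everywhere, by martingale convergence.

Throughout, $c$ and $C$ are positive constants that may change between occurrences.

### B. The span of the predictive states

We use the standard linear representation of the process [12]. Let $\mathbb K$ be the span of the measures $P(y\,\cdot)$ on futures, as $y$ ranges over words. Its dimension is at most $|\mathcal S|$. Since $P(y\,\cdot)=\int_{[y]}\epsilon\,d\mu$, the predictive states span $\mathbb K$, even after a null set of pasts is discarded.

Regard elements of $\mathbb K$ as row vectors, and define matrices $T_w$ by $\xi T_w=\xi(w\,\cdot)$. Let $\pi$ be the unconditioned law, and let the column $\mathbf 1$ compute total mass. Then $T_{vw}=T_vT_w$ and $P(w)=\pi T_w\mathbf 1$. The rows $\pi T_y$ span all rows, and the columns $T_b\mathbf 1$ span all columns. With $P(w|x)=\epsilon[x]T_w\mathbf 1$,

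$$
\epsilon[xw]=\frac{\epsilon[x]T_w}{P(w|x)}\quad\text{if }P(w|x)>0,\qquad
\int_{[w]}f\,d\mu=\int f(xw)P(w|x)\,d\mu(x). \tag{1}
$$

Fix a Euclidean norm $|\cdot|$ on $\mathbb K$, and write $\|f\|_1=\int|f|\,d\mu$. The probability measures in $\mathbb K$ form a bounded set. If $\dim\mathbb K=1$ the symbols are independent, so in proofs we assume $\dim\mathbb K\ge2$.

A word $w$ is *synchronizing* if $T_w$ has rank one. In that case $\epsilon[x]=\eta_w$ for every allowed $x\in[w]$. The process is *Markov of finite order* if $\epsilon=\eta_n$ almost everywhere for some $n$.

**Lemma 1 (Irreducibility).** *For a nonzero row $\xi$, the rows $\xi T_w$ span all rows. For a nonzero column $e$, the columns $T_we$ span all columns.*

*Proof.* Let $T=\sum_{a\in\mathcal X}T_a$. By ergodicity, the Cesàro means of $\pi T_yT^nT_b\mathbf 1$ tend to $P(y)P(b)$. Hence those of $T^n$ tend to $\mathbf 1\pi$. Choose $b$ with $\xi T_b\mathbf 1\ne0$. The span of the rows $\xi T_w$ contains $\xi T_b\mathbf 1\pi$, hence $\pi$, hence every $\pi T_y$. The argument for columns is symmetric. ∎

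The next lemma is a tool. Its first part is known for unifilar models [13], and we prove it by adapting an exterior-square argument of Benoist, Fraas, Pautrat, and Pellegrini for quantum trajectories [14].

**Lemma 2 (Contraction).** *We have $\|\epsilon-\eta_n\|_1\le Ce^{-cn}$. Moreover, let $r$ be the least rank of a nonzero $T_w$. Then some word $u$ has $\operatorname{rank}T_u=r$ and*

$$
\lambda^{-m}T_u^m\to e\rho \quad (m\to\infty) \tag{2}
$$

*for a number $\lambda>0$, a column $e$, and a row $\rho$ with $\rho e=\rho\mathbf 1=1$.*

*Proof.* Sums below run over words $w$ of length $n$ with $P(w)>0$; the other words have $T_w=0$. Let $\varsigma_1(w)\ge\varsigma_2(w)$ be the two largest singular values of $T_w$. Since $P(ywb)\le P(w)$, we have $cP(w)\le\varsigma_1(w)\le CP(w)$. For fixed $y$ and $b$,

$$
\sum_w\Big|\pi T_y\Big(T_w-\frac{T_w\mathbf 1\pi T_w}{P(w)}\Big)T_b\mathbf 1\Big|\le C\|\eta_{n+|y|}-\eta_n\|_1\to0.
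$$

The subtracted matrix has rank one, so $\sum_w\varsigma_2(w)\to0$. By Cauchy–Schwarz,

$$
\sum_w\|\Lambda^2T_w\|^{1/2}=\sum_w\big(\varsigma_1(w)\varsigma_2(w)\big)^{1/2}\to0 .
$$

This last sequence is submultiplicative in $n$, so it decays exponentially, and so does $\sum_w\varsigma_2(w)$.

Up to sign, $\epsilon[x]T_w-P(w|x)\eta_w$ is the contraction of $(\epsilon[x]\wedge\pi)\Lambda^2T_w$ with $\mathbf 1/P(w)$. Its norm is therefore at most $C\varsigma_2(w)$. Integrating over $x$ and summing over $w$ proves the first claim, by (1).

We can also choose words $w_n$ with $\varsigma_2(w_n)/\varsigma_1(w_n)\to0$. Along a subsequence, $T_{w_n}/\varsigma_1(w_n)$ tends to a rank-one matrix $e_0\rho_0$. Take $T_z$ of rank $r$. Lemma 1 gives words $a,b$ with $\rho_0T_{azb}e_0\neq0$. For large $n$, the matrix $T_{w_nazb}$ then has a simple, real, strictly dominant eigenvalue. Thus $u=(w_nazb)^2$ has rank $r$ and satisfies (2), with $\rho e=1$.

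For a word $y$ with $\pi T_ye\ne0$, the row $(\pi T_ye)\rho$ is a nonzero limit of nonnegative measures. We may therefore normalize so that $\rho\mathbf 1=1$. ∎

### C. Polynomials and the Gaussian kernel

The *weight* of a finite set $S$ of lags is $\sum_{t\in S}t$. Let $\mathcal P_M$ be the span of the functions that depend only on $x_S=(x_t)_{t\in S}$ for some $S$ of weight at most $M$. We call these functions *polynomials*, and allow vector values. Put

$$
E_M=\inf\{\|\epsilon-p\|_1: p\in\mathcal P_M\text{ is }\mathbb K\text{-valued}\}.
$$

Fix $\beta>0$ and $0<\gamma<1$. The kernel of Ref. [1], truncated at length $\ell\le\infty$, is

$$
k^{(\ell)}(x,y)=\exp\Big(-\beta^{-2}\sum_{t=1}^{\ell}\gamma^{2t}\,1[x_t\ne y_t]\Big).
$$

Its RKHS is $\mathcal H^{(\ell)}$, and $k^{(\ell)}_x=k^{(\ell)}(x,\cdot)$. We omit the superscript when $\ell=\infty$. The same kernel is used on futures, where a measure $\xi$ is identified with $\int k_y\,d\xi(y)\in\mathcal H$.

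**Lemma 3 (Kernel functions and polynomials).** *The following hold with constants independent of $\ell$.*

1. *Every $f\in\mathcal H^{(\ell)}$ is within $C\gamma^{M/2}\|f\|$ of $\mathcal P_M$ in the uniform norm.*
2. *Let $1\le n\le\ell$, and let $f$ be a function of $x_n\dots x_1$ with values in the unit ball of a Hilbert space. Then $f(x)=Wk_x^{(\ell)}$ for an operator with $\|W\|_{\rm HS}\le C^n\gamma^{-n^2/2}$.*

*Proof.* Put $q_t=1-\exp(-\gamma^{2t}/\beta^2)$ for $t\le\ell$, and $q_t=0$ otherwise. Expanding $\prod_t(1-q_t+q_t1[x_t=y_t])$ gives

$$
k^{(\ell)}(x,y)=\sum_{S\text{ finite}}\alpha_S\,1[x_S=y_S],\qquad \alpha_S=\prod_{t\in S}q_t\prod_{t\notin S}(1-q_t). \tag{3}
$$

So the RKHS consists of the sums $f=\sum_S\alpha_S^{1/2}g_S(x_S)$, and $\|f\|^2$ is the least possible value of $\sum_S\|g_S\|^2_{\ell^2(\mathcal X^S)}$.

The sets of weight above $M$ have total $\alpha$-mass at most $\gamma^M\prod_t(1+q_t\gamma^{-t})\le C\gamma^M$. Cauchy–Schwarz gives part 1.

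For part 2, use only $S=\{1,\dots,n\}$ in each output coordinate. This gives $\|W\|_{\rm HS}^2\le|\mathcal X|^n/\alpha_S$, and $\alpha_S\ge c^n\gamma^{n^2}$. ∎

In particular, $\mathcal H$ contains all cylinder indicators. So $\mathbb K$ embeds injectively in $\mathcal H$, and the two norms on $\mathbb K$ are equivalent.

## III. Smooth predictions have finite memory

A *linear filter* is a map $h(x)=\sum_{t\ge1}h_t(x_t)$ into a complex Banach space, where the series converges uniformly on $\mathcal X^{\mathbb N}$.

**Theorem 1 (Rigidity).** *For a hidden Markov process, the following are equivalent.*

- *(a) The process is Markov of finite order.*
- *(b) For every $g\in\mathcal H$, the function $x\mapsto\langle g,\epsilon[x]\rangle$ agrees almost everywhere with an element of $\mathcal H$.*
- *(c) Almost everywhere $\epsilon=\Phi\circ h$, where $h$ is a linear filter and $\Phi$ is a $\mathbb K_{\mathbb C}$-valued map holomorphic near the image of the allowed pasts.*
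- *(d) Almost everywhere $\epsilon[x]=\Phi\big(\sum_tA^{t-1}b(x_t)\big)$, where $A$ is a real matrix of spectral radius below one, $b$ assigns a vector to each symbol, and $\Phi$ is a $\mathbb K$-valued $C^\infty$ map.*
- *(e) For every $K$ there is $M\ge1$ with $E_M<e^{-K\sqrt M}$.*

Condition (b) is the assumption of Ref. [1]. Condition (e) supplies the quantitative results of Sec. IV.

Condition (a) implies (b) by Lemma 3. It implies (d), using a shift register and a polynomial $\Phi$, and it implies (e) because $E_M$ eventually vanishes.

To see that (b) implies (c), take orthonormal vectors $e_{t,a}$ and put $h(x)=\beta^{-1}\sum_t\gamma^te_{t,x_t}$. Then $k(x,y)$ is a constant multiple of $\exp\langle h(x),h(y)\rangle$. Every element of $\mathcal H$ therefore has the form

$$
\sum_{n\ge0}\frac{\langle g_n,h(x)^{\otimes n}\rangle}{\sqrt{n!}},\qquad\sum_n\|g_n\|^2<\infty, \tag{4}
$$

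and conversely. These are entire functions of $h(x)$. Now apply (b) to cylinder indicators that give coordinates on $\mathbb K$. The same argument works with any positive summable weights in place of $\gamma^{2t}$.

The remaining implications take three steps. First, each of (c), (d), and (e) forces high-order differences of the prediction mapping to decay faster than every exponential, a property we call flatness. Second, flatness produces a synchronizing word. Third, flatness and one synchronizing word force every long word of positive probability to synchronize.

### A. A Nikolskii inequality on hidden paths

Condition (e) controls an average, while the argument needs values at individual periodic pasts. The following inequality connects the two. In it, a polynomial may depend on the hidden edges at the lags in $S$, and not only on their labels.

**Proposition 1 (Nikolskii inequality).** *Let $M\ge1$, let $p$ be a polynomial of weight at most $M$ in the edges, and let $\sigma$ be a hidden past ending at the state $s$. Then*

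$$
|p(\sigma)|\le e^{C\sqrt M}\,\mathbf E\big[|p|\,;\ \text{the path ends at }s\big]. \tag{5}
$$

*Proof.* Let $\mathcal I$ be the family of sets of positive integers of weight at most $M$. Each has at most $\sqrt{2M}$ elements, and

$$
|\mathcal I|\le e^{\sqrt M}\prod_{t\ge1}(1+e^{-t/\sqrt M})\le e^{2\sqrt M}.
$$

Cut the lags into consecutive finite intervals $Q_1,Q_2,\dots$. Suppose two hidden pasts $\omega,\omega'$ occupy the same state at every cut. Let $\omega^J$ follow $\omega'$ on the intervals $Q_i$ with $i\in J$, and $\omega$ elsewhere. Möbius inversion gives

$$
p(\omega')=\sum_{I\subset\{1,\dots,M\}}\ \sum_{J\subset I}(-1)^{|I\setminus J|}p(\omega^J).
$$

The inner sum annihilates a function of the lags in $S$ unless $S$ meets every $Q_i$ with $i\in I$. Since $\min Q_i\ge i$, only $I\in\mathcal I$ contribute. Hence

$$
|p(\omega')|\le|\mathcal I|\sum_{J\in\mathcal I}|p(\omega^J)|. \tag{6}
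$$

We pass from a random path to $\sigma$ by applying (6) twice. Choose a multiple $N$ of the graph's period such that any two states in the same cyclic class are joined by a path of length $N$. Fix one such path for each pair. Given $\omega$ ending at $s$, use these paths to build a hidden past $\tilde\omega$ that has the states of $\omega$ at depths $0,2N,4N,\dots$ and the states of $\sigma$ at depths $N,3N,\dots$.

Apply (6) to $(\tilde\omega,\sigma)$, with cuts $0,N,3N,\dots$. Each resulting path $\tilde\omega^J$ has the states of $\omega$ at all even multiples of $N$, except possibly the at most $|J|$ multiples interior to the replaced intervals. Apply (6) to $(\omega,\tilde\omega^J)$, with the remaining even multiples as cuts. We obtain

$$
|p(\sigma)|\le|\mathcal I|^2\sum_{J,J'\in\mathcal I}|p(\omega^{J,J'})|.
$$

Here $\omega^{J,J'}$ ends at $s$. It differs from $\omega$ only on a set $Q$ of lags that depends on $J,J'$ alone, and $|Q|\le2N(|J|+|J'|)\le4N\sqrt{2M}$.

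The map $\omega\mapsto\omega^{J,J'}$ is thus at most $C^{|Q|}$-to-one, and it changes path probabilities by a factor of at most $C^{|Q|}$. So it pushes $\mathbf P$ forward to a measure bounded by $e^{C\sqrt M}\mathbf P$. Integrating over the paths $\omega$ that end at $s$ proves (5). ∎

We need two consequences for $p\in\mathcal P_M$. First, for every allowed $x\in[w]$,

$$
|p(x)|\le e^{C(\sqrt M+|w|)}\int_{[w]}|p|\,d\mu. \tag{7}
$$

To see this, lift $x$ to a hidden past $\sigma\tau$ with $\tau$ labeled $w$, and apply (5) to $\omega\mapsto p(\omega\tau)$. The path $\tau$ has conditional probability at least $c^{|w|}$.

Second, if $\sigma$ and $\sigma'$ share their last $n\ge1$ edges, then

$$
|p(\sigma)-p(\sigma')|\le e^{C\sqrt M}\|p-\eta_n\|_1. \tag{8}
$$

Indeed, let $\bar p$ be the conditional expectation of $p$ given those edges. By the Markov property, conditioning replaces all lags beyond $n$ in a term by the single lag $n$. So $\bar p$ has weight at most $M$. Apply (5) to $p-\bar p$, whose mean norm is at most $2\|p-\eta_n\|_1$.

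### B. Flatness

For nonempty words $v,v'$ of equal length, define the $n$th mixed difference

$$
\Delta^n_{v,v'}f(x)=\sum_{w\in\{v,v'\}^n}(-1)^{\#\{\text{blocks chosen as }v'\}}f(xw).
$$

It annihilates $\mathcal P_M$ when $n(n+1)/2>M$, since then every term misses one of the $n$ blocks.

Given integers $n_j\to\infty$, call a sequence $a_j$ *negligible* if $|a_j|^{1/n_j}\to0$. Call $\epsilon$ *flat* if there are integers $n_j\to\infty$ and measurable maps $p_j$ from allowed pasts to $\mathbb K$ with the following properties.

- **(F1)** For every polynomial $\varphi:\mathbb K\to\mathbb C$, the sequence $\|\varphi\circ\epsilon-\varphi\circ p_j\|_1$ is negligible.
- **(F2)** For every such $\varphi$, all $v,v'$, and each fixed $i\ge0$, the sequence $\sup_x|\Delta^{n_j+i}_{v,v'}(\varphi\circ p_j)(x)|$ is negligible. The supremum is over those $x$ for which all the pasts involved are allowed.
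- **(F3)** We have $\sup|p_j(\sigma)-p_j(\sigma')|\to0$, where the supremum is over hidden pasts sharing their last $\lfloor n_j/2\rfloor$ edges.
- **(F4)** For each fixed $K$, the sequence $\sup|p_j(x)-\eta_w|$ is negligible. The supremum is over synchronizing $w$ with $|w|\le Kn_j$ and allowed $x\in[w]$.

**Proposition 2.** *Each of (c), (d), and (e) implies that $\epsilon$ is flat.*

*Proof.* Under (c) or (d), take $n_j=j$ and let every $p_j$ be the given continuous version of $\epsilon$. The quantities in (F1) and (F4) vanish, and (F3) is uniform continuity. It remains to check (F2).

Under (c), compactness gives $\varrho>0$ such that $\varphi\circ\Phi$ is holomorphic and bounded on the $\varrho$-neighborhood of the image of the allowed pasts. Fix $K>1$. For large $t_0$,

$$
\Big\|\sum_{t>t_0}z_t\big(h_t(a_t)-h_t(a'_t)\big)\Big\|<\varrho
$$

for all symbols $a_t,a_t'$ and all finitely supported complex coefficients with $|z_t|\le K$. For coefficients in $\{0,1\}$ the sum is a difference of two tails of the filter. The general case follows by convexity, at the cost of a factor $4K$.

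Freeze the $t_0$ most recent blocks, and interpolate linearly between the two choices in each older block. This gives a bounded holomorphic function on a polydisc of radius $K$. By the Schwarz lemma, each difference between $0$ and $1$ gains a factor $2/K$. The $n$th difference is therefore at most $C2^{t_0}(2/K)^{n-t_0}$, and $K$ is arbitrary.

Under (d), freeze the $\lceil n/2\rceil$ most recent blocks. The other blocks move the argument of $\Phi$ by $O(\theta^n)$ for some $\theta<1$. For large $n$, their mixed difference annihilates the degree-$K$ Taylor polynomial of $\varphi\circ\Phi$. What remains is $O_K(2^n\theta^{Kn})$, and again $K$ is arbitrary.

Under (e), choose $p_j\in\mathcal P_{M_j}$ with $\|\epsilon-p_j\|_1<e^{-j\sqrt{M_j}}$, and put $n_j=\lceil\sqrt{jM_j}\rceil$. Then $\|\epsilon-p_j\|_1$ is negligible and $\sqrt{M_j}=o(n_j)$. By (5), $|p_j|\le e^{o(n_j)}$ on allowed pasts, which gives (F1). The function $\varphi\circ p_j$ has weight at most $M_j\deg\varphi=o(n_j^2)$, so the differences in (F2) eventually vanish. Inequality (8) and Lemma 2 give (F3). Inequality (7), applied to $p_j-\eta_w$, gives (F4). ∎

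The next lemma converts negligibility into spectral information.

**Lemma 4.** *Let $D$ be a compact operator on a complex Hilbert space, $f$ a vector, and $\Gamma$ a bounded functional. Suppose $\Gamma(D^{n_j+i}f)$ is negligible for each fixed $i\ge0$. Then $\Gamma(\Pi_\chi f)=0$ for the Riesz projection $\Pi_\chi$ of every nonzero eigenvalue $\chi$.*

*Proof.* Let $\Pi$ be the finite-rank Riesz projection for the eigenvalues of modulus at least $|\chi|$. Choose a polynomial $Q$ with $Q(D)\Pi=\Pi_\chi$. Then

$$
\Gamma(D^nQ(D)f)=\chi^n\big(q(n)+o(1)\big),
$$

where $q$ is a polynomial with $q(0)=\Gamma(\Pi_\chi f)$. The left side is negligible along $n_j$. Hence $q(n_j)\to0$, and $q=0$. ∎

### C. Flatness produces a synchronizing word

**Proposition 3 (Synchronization).** *If $\epsilon$ is flat, then some word is synchronizing.*

Take $r,u,\lambda,e,\rho$ from Lemma 2. We must show that $r=1$. The proof represents Bayesian updates by composition operators on holomorphic functions, a device from Ruelle's theory [15] that Pollicott applied to random matrix products [16]. Flatness will force the spectra of these operators to depend only on word length.

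*Proof.* **Step 1: for almost every $x$, either $\epsilon[x]e\ne0$ or $\epsilon[x]T_u^m=0$ for some $m$.**

Let $x^*=\dots uuu$. Let $Z$ be any set of positive measure on which $P(u^m|x)>0$ for all $m$. We claim that there are $x^{(j)}\in Z$ with

$$
\big|\epsilon[x^{(j)}u^{n_j}]-p_j(x^*)\big|\to0. \tag{9}
$$

Since $\mathcal S$ is finite, there is a state $s$ from which every power of $u$ can be read, and such that hidden pasts labeled in $Z$ and ending at $s$ have positive probability. From $s$ there is an infinite path labeled $uuu\dots$ that, after at most $|\mathcal S|$ copies of $u$, repeats a loop labeled by a power of $u$.

Append the first $n_j$ copies of $u$ along this path to those hidden pasts. The resulting set has probability at least $c^{n_j}$. By (F1), it contains a point at which $|\epsilon-p_j|$ is negligible. That point shares its last $(n_j-|\mathcal S|)|u|$ edges with a periodic hidden past labeled $x^*$. So (F3) gives (9).

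Apply (9) to $Z=\{x:|\epsilon[x]e|\ge c\}$, which has positive measure for small $c$. By (2), we get $p_j(x^*)\to\rho$, and so $p_j(x^*)e\to1$. If Step 1 failed, applying (9) to the exceptional set would give $p_j(x^*)e\to0$, because $T_ue=\lambda e$. This is a contradiction.

**Step 2: the spectra depend only on word length.**

In the affine space $\{\xi\in\mathbb K_{\mathbb C}:\xi\mathbf 1=1\}$, take an open Euclidean ball $B$ centered at $\rho$ on whose closure $\xi e\ne0$. Write $tB$ for the concentric ball with $t$ times the radius.

Call a word $w$ *contracting* if $F_w(\xi)=\xi T_w/(\xi T_w\mathbf 1)$ is defined on $\bar B$ and maps it into $\frac12B$. Contracting words are closed under concatenation. By (2), we may replace $u$ by a power and assume that it is contracting.

For contracting $w$, let $C_wf=f\circ F_w$ on the Bergman space $A^2(B)$ of square-integrable holomorphic functions. Then $C_vC_w=C_{vw}$. Each $C_w$ is trace class. Indeed, it factors boundedly through the restriction to $A^2(\frac34B)$, which is diagonal in the monomials with summable singular values.

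Let $G=\{x:\epsilon[x]\in\frac12B\}$. For $x\in G$ and contracting $w$, we have $P(w|x)\ge c_w>0$ and $xw\in G$. By (1),

$$
\int_G|f(xw)|\,d\mu\le c_w^{-1}\int_G|f|\,d\mu. \tag{10}
$$

For measurable $Z\subset G$, define the bounded functional $\Gamma_Z(f)=\int_Zf(\epsilon[x])\,d\mu$. The common kernel $H_0$ of these functionals consists of the $f$ with $f(\epsilon[x])=0$ for almost every $x\in G$. By (10), it is invariant under every $C_w$. From now on the operators act on $H=A^2(B)/H_0$, where they remain trace class.

Let $v,v'$ be contracting words of equal length, and put $D=C_v-C_{v'}$. For a polynomial $\varphi$,

$$
\Gamma_Z(D^n\varphi)=\int_Z\Delta^n_{v,v'}(\varphi\circ\epsilon)\,d\mu.
$$

By (10), replacing $\epsilon$ with $p_j$ changes this by at most $C^n\|\varphi\circ\epsilon-\varphi\circ p_j\|_1$. So (F1) and (F2) make it negligible along $n=n_j+i$.

Polynomials are dense in $H$, and the $\Gamma_Z$ separate its points. Lemma 4 therefore shows that $D$ has no nonzero eigenvalue. By Lidskii's theorem, the trace of a trace-class operator is the sum of its eigenvalues [17]. Hence $\operatorname{tr}C_v=\operatorname{tr}C_{v'}$.

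The same holds for $v^m$ and $v'^m$, for every $m$. Thus $C_v$ and $C_{v'}$ have the same Fredholm determinant, and so the same nonzero eigenvalues.

**Step 3: a determinant identity.**

All positive powers of $T_u$ have rank $r$, so its range and kernel are complementary. Let $\Pi$ be the projection onto the range along the kernel. For a word $z$, let $d(z)$ be the absolute determinant of $\Pi T_z\Pi$ on that range. Then

$$
d(au^mb)=d(a)d(u)^md(b)\qquad(m\ge1).
$$

Define $\kappa>0$ by $d(u)=\kappa^{|u|}\lambda^r$. We claim that

$$
d(z)=\kappa^{|z|}\,|\rho T_ze|^r\qquad\text{whenever }\rho T_ze\ne0. \tag{11}
$$

Put $w=u^mzu^m$, so that $\lambda^{-2m}T_w\to(\rho T_ze)\,e\rho$. For large $m$ the word $w$ is contracting. Also, $T_w$ has a simple dominant eigenvalue $\lambda_w=\lambda^{2m}(\rho T_ze+o(1))$, with a right eigenvector $e_w\to e$. By minimality of $r$, all positive powers of $T_w$ have rank $r$. So $T_w=\Pi T_w\Pi$ has exactly $r$ nonzero eigenvalues, and their product has modulus $d(w)$. In particular, $d(z)>0$.

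Let $\lambda'$ be one of these eigenvalues, with right eigenvector $e'$. The function $\psi(\xi)=\xi e'/(\xi e_w)$ lies in $A^2(B)$ and satisfies $C_w\psi=(\lambda'/\lambda_w)\psi$.

We check that $\psi\notin H_0$. Suppose otherwise, so that $\epsilon[x]e'=0$ almost everywhere on $G$. If $\epsilon[x]e\ne0$, then $xu^n\in G$ for large $n$. By Step 1 and (1), almost every $x$ therefore satisfies $\epsilon[x]T_u^ne'=0$ for all large $n$. Finitely many of these states span $\mathbb K$, so $T_u^ne'=0$ for some $n$. Then $T_ue'=0$, and so $T_we'=0$, which is false.

Thus $\lambda'/\lambda_w$ is an eigenvalue of $C_w$ on $H$. Apply Step 2 to the words $w^{|u|}$ and $u^{|w|}$. It gives $|\lambda'/\lambda_w|^{1/|w|}=|\chi|^{1/|u|}$ for some nonzero eigenvalue $\chi$ of $C_u$.

Let $\Theta$ be the set of products of $r$ numbers of the form $|\chi|^{1/|u|}$. Since $C_u$ is compact, $\Theta$ has no accumulation point in $(0,\infty)$. Multiplying over the $r$ eigenvalues shows that $\Theta$ contains

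$$
\Big(\frac{d(w)}{|\lambda_w|^r}\Big)^{1/|w|}
=\kappa\,\Big(\frac{d(z)\,\kappa^{-|z|}}{|\rho T_ze+o(1)|^r}\Big)^{1/|w|}.
$$

This tends to $\kappa$ as $m\to\infty$, so it eventually equals $\kappa$. The fraction on the right is then eventually $1$, and its limit gives (11).

**Step 4: the rank is one.**

For words $a,b$, put $t_m=\lambda^{-m}\rho T_aT_u^mT_be$. Apply (11) to $z=au^mb$. It shows that either $t_m=0$ or

$$
|t_m|^r=d(a)d(b)\kappa^{-|a|-|b|}.
$$

So the real sequence $t_m$ takes at most three values. It converges by (2), and hence eventually equals its limit $\rho T_a(e\rho)T_be$.

By Lemma 1, finitely many rows $\rho T_a$ and columns $T_be$ form bases. Therefore $T_u^m=\lambda^me\rho$ for large $m$, and $r=1$. ∎

### D. From synchronization to finite order

**Proposition 4.** *If $\epsilon$ is flat, then the process is Markov of finite order.*

*Proof.* A synchronizing word exists by Proposition 3. Its extensions of positive probability also synchronize, so by Lemma 1 the states $\eta_y$ of synchronizing words span $\mathbb K$.

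Now let $u$ be an arbitrary nonempty word. We show that $\Lambda^2T_u$ is nilpotent. It suffices to show that, for synchronizing $y$ and $y'$, some power of $\Lambda^2T_u$ annihilates $\eta_y\wedge\eta_{y'}$. We may assume that $P(yu^m)$ and $P(y'u^m)$ are positive for all $m$, since otherwise this is immediate.

Put $m_0=|\mathcal S|$. A path labeled $yu^{m_0}$ repeats a state at two boundaries between copies of $u$. Continuing around that loop gives a path labeled $yu^{m_0}$ whose final state $s$ carries a loop labeled by a power of $u$. By strong connectivity, $s$ also carries a loop whose label ends in $yu^{m_0}$. The same holds for $y'$ at some state $s'$.

Passing to powers of these four loops, we obtain words $U,v,v'$ of equal length such that:

- $U$ is a power of $u$;
- $U$ and $v$ label loops at $s$, and $v$ ends in $yu^{m_0}$;
- $U$ and $v'$ label loops at $s'$, and $v'$ ends in $y'u^{m_0}$.

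Let $x^*=\dots uuu$. For $w\in\{U,v\}^n$, the past $x^*w$ is allowed. If $v$ is chosen at least once, then $w$ is synchronizing. If its last choice is followed by $m$ copies of $U$, then $\eta_w=\xi_m:=\eta_{yu^{m_0}U^m}$.

For each $m<n-1$, the signs of these words in $\Delta^n_{U,v}$ cancel. For $m=n-1$ there is one word, with negative sign. So (F4) shows that

$$
\Delta^n_{U,v}\,p_j(x^*)-\big(p_j(x^*)-\xi_{n-1}\big)
$$

is negligible along $n=n_j+i$. By (F2), so is $p_j(x^*)-\xi_{n-1}$.

The same argument applies to the states $\xi'_m$ built from $y'$, with the same vector $p_j(x^*)$. Hence $\xi_n-\xi_n'$ is negligible along $n=n_j+i$, for each $i\ge0$. So is

$$
(\pi T_{yu^{m_0}}\wedge\pi T_{y'u^{m_0}})(\Lambda^2T_U)^n,
$$

which equals $\xi_n\wedge\xi_n'$ times a product of two probabilities. By Lemma 4, the initial wedge has no component in a generalized eigenspace with nonzero eigenvalue. Some power of $\Lambda^2T_U$ therefore annihilates it.

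Every $\Lambda^2T_u$ is thus nilpotent. Levitzki's theorem says that in a semigroup of nilpotent $N\times N$ matrices, every product of $N$ elements is zero [18]. Hence all sufficiently long words have rank at most one, and the process is Markov of finite order. ∎

Propositions 2 and 4 complete the proof of Theorem 1.

## IV. Convergence in the Hilbert space

### A. The approximation rate

A kernel method predicts by applying a bounded operator $W$ to $k_x$. The least mean error attainable at operator norm $R$ is

$$
\mathcal A(R)=\inf_{\|W\|\le R}\int\|\epsilon[x]-Wk_x\|_{\mathcal H}\,d\mu(x).
$$

**Theorem 2 (Approximation dichotomy).** *If a hidden Markov process is Markov of finite order, then $\mathcal A(R)=0$ for large $R$. Otherwise there are constants $0<c_1<c_2$, depending only on the process, such that for all $\beta,\gamma$ and all sufficiently large $R$,*

$$
\exp\Big(-c_2\sqrt{\tfrac{\log R}{\log(1/\gamma)}}\Big)\le\mathcal A(R)\le\exp\Big(-c_1\sqrt{\tfrac{\log R}{\log(1/\gamma)}}\Big).
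$$

*The lower bound also holds, uniformly in $\ell$, with $k_x^{(\ell)}$ in place of $k_x$.*

*Proof.* The first claim follows from Lemma 3. For the upper bound, let $n=\lfloor\sqrt{\log R/\log(1/\gamma)}\rfloor$. For large $R$, Lemma 3 represents $\eta_n$ with norm at most $R$. Lemma 2 bounds its error.

For the lower bound, project $Wk^{(\ell)}_x$ orthogonally onto $\mathbb K\subset\mathcal H$. This does not increase the error, and each coordinate of the projection has RKHS norm at most $CR$. Take $M=\lceil4\log R/\log(1/\gamma)\rceil$. By Lemma 3, the projection is uniformly within $C/R$ of $\mathcal P_M$. The error is therefore at least $cE_M-C/R$.

Since (e) fails, $E_M\ge e^{-K\sqrt M}$ for a constant $K$ depending only on the process. In both bounds, the prefactors that depend on $\beta$ and $\gamma$ are absorbed for large $R$. ∎

### B. The kernel Bayes' rule

Take $L$ consecutive overlapping windows of length $2\ell$ from a stationary sample. Let $x^{(i)}$ be the past half of window $i$. Let $Y_i\in\mathcal H$ embed its future half, continued by independent uniform symbols. For $\zeta>0$, the estimator is $\hat\epsilon[x]=\hat Wk_x^{(\ell)}$, where

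$$
\hat W=\Big(\frac1L\sum_iY_i\otimes k^{(\ell)}_{x^{(i)}}\Big)\Big(\frac1L\sum_ik^{(\ell)}_{x^{(i)}}\otimes k^{(\ell)}_{x^{(i)}}+\zeta I\Big)^{-1}.
$$

This is the rule of Ref. [1], with the usual sign for $\zeta$. Padding the past words with uniform symbols, instead of truncating the kernel, only rescales $\zeta$ by a bounded factor. Write

$$
\mathrm{err}=\int\|\hat\epsilon[x]-\epsilon[x]\|_{\mathcal H}\,d\mu(x),\qquad\nu=\sqrt{\log(1/\zeta)}.
$$

**Theorem 3 (Learning rate).** *Fix a hidden Markov process and the parameters $\beta,\gamma$. The following hold for all sufficiently small $\zeta$ and all $\ell,L\ge1$.*

1. *If the process is not Markov of finite order, then $\mathrm{err}\ge e^{-C\nu}$ for every sample.*
2. *For $0<\delta<1$, with probability at least $1-\delta$,*
$$
\mathrm{err}\le Ce^{-c\min(\nu,\ell)}+e^{C\nu}\sqrt{\frac{\ell}{\delta L}},
$$
*provided that the last term is at most one.*

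Consider a process of infinite Markov order, with $\ell=\lceil\log L\rceil$. A schedule $\zeta=L^{-a}$ gives mean error $\exp(-\Theta(\sqrt{\log L}))$ with probability tending to one. No choice of $\ell$ gives a polynomial rate while $L\zeta\to\infty$, which is the regime in which the bound of Ref. [1] tends to zero. A polynomial rate requires $\zeta\le\exp(-c\log^2L)$, and $\zeta=\exp(-a\log^2L)$ achieves one when $a$ is small.

*Proof.* The operator $\hat W$ minimizes

$$
\frac1L\sum_i\|Y_i-Wk_{x^{(i)}}^{(\ell)}\|^2+\zeta\|W\|^2_{\rm HS}.
$$

Comparison with $W=0$ gives $\|\hat W\|\le\zeta^{-1/2}$, so Theorem 2 proves part 1.

For part 2 we follow the standard analysis of ridge regression [19], using Proposition 1 to control the variance. Put

$$
\Sigma=\mathbf E[k_x^{(\ell)}\otimes k_x^{(\ell)}]+\zeta I,\qquad\phi(x)=\Sigma^{-1/2}k_x^{(\ell)}.
$$

By Lemma 3, every $f\in\mathcal H^{(\ell)}$ is uniformly within $\zeta^{1/2}\|f\|$ of $\mathcal P_M$, for some $M\le C\nu^2$. For allowed $x$, inequality (5) then gives

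$$
|f(x)|\le e^{C\nu}\big(\|f\|_1+\zeta^{1/2}\|f\|\big)\le2e^{C\nu}\|\Sigma^{1/2}f\|.
$$

Hence $\|\phi(x)\|\le e^{C\nu}$.

Next, let $\Psi_i$ be a fixed, centered, Hilbert-valued function evaluated on window $i$, with norm at most $b$. Then

$$
\mathbf E\Big\|\frac1L\sum_i\Psi_i\Big\|^2\le\frac{Cb^2\ell}{L}. \tag{12}
$$

Indeed, overlapping pairs of windows contribute $O(Lb^2\ell)$ to the sum of covariances. For windows separated by a gap $n$, the covariance is a fixed linear functional, of norm $O(b^2)$, of $\mathbf T^n-\mathbf T^\infty$. Here $\mathbf T$ is the hidden transition matrix and $\mathbf T^\infty$ is its Cesàro limit. The partial sums of these matrices are bounded, which proves (12).

Let $V=\mathbf E[Y\otimes\phi]$, and let $\hat V$ be its sample version. Let $D$ be the sample mean of $\phi\otimes\phi$ minus its expectation. Then $\hat\epsilon[x]=\hat V(I+D)^{-1}\phi(x)$, and so

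$$
\hat\epsilon[x]-V\phi(x)=(\hat V-V-VD)(I+D)^{-1}\phi(x).
$$

By (12) and Chebyshev's inequality, with probability at least $1-\delta$ both $\|D\|$ and $\|\hat V-V\|$ are at most $e^{C\nu}\sqrt{\ell/(\delta L)}$. If the constant in the theorem is large enough, its proviso ensures $\|D\|\le\frac12$. The displayed difference is then bounded by the theorem's last term.

It remains to bound the bias. Put $\bar\epsilon[x]=\mathbf E[Y|x]$, which is within $C\gamma^\ell$ of $\epsilon[x]$. The population predictor is $V\phi(x)=W_\zeta k_x^{(\ell)}$, where $W_\zeta$ minimizes

$$
\mathbf E\|\bar\epsilon[x]-Wk_x^{(\ell)}\|^2+\zeta\|W\|_{\rm HS}^2 .
$$

Compare it with the operator representing $\eta_n$, where $n=\min(\ell,\lfloor c'\nu\rfloor)$. For small $c'$, Lemma 3 bounds that operator's penalty by $\zeta^{1/2}$. Lemma 2 and boundedness give mean square error at most $Ce^{-cn}$. This yields the first term. ∎

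## V. Examples

### A. A noisy two-state chain

Let a hidden sign evolve with $\mathbf E[s_{t+1}|s_t]=\vartheta s_t$, where $0<\vartheta<1/3$. Observe it correctly with probability $3/4$. The predictive state is an injective affine function of the conditional mean $m$ of the next sign. On observing $a=\pm1$, this mean updates by

$$
m\mapsto\vartheta\,\frac{m+a/2}{1+am/2}.
$$

Both maps are injective and $m$ is nonconstant, so the process has no finite Markov order. Both maps are also $3\vartheta$-Lipschitz, so the process forgets at an exponential rate that can be made as fast as we like. Nevertheless, it violates (b) for every $\beta$ and $\gamma$.

The example also shows that $C^\infty$ in (d) cannot be replaced by $C^K$ for any fixed finite $K$. Take $h(x)=\sum_t3^{-t}x_t$ and $\vartheta\le3^{-K-2}$. Pasts that first differ at lag $n$ have $|h-h'|\ge3^{-n}$ and $|m-m'|\le2(3\vartheta)^{n-1}$. Hence $|m-m'|\le C|h-h'|^{K+1}$. Whitney's extension theorem [20], with all derivatives prescribed to be zero, gives a $C^K$ readout.

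### B. An infinite-memory process that fits the kernel

Take $\mathcal X=\{\pm1\}$ and $0<\vartheta<\min(\gamma,\frac12)$. Put $z(x)=\sum_t\vartheta^tx_t$. The positive Hölder transition rule $P(a|x)=(1+az(x))/2$ defines a stationary ergodic process [21] of infinite Markov order. Its predictive state depends only on $z$.

Relative to the law of the future at $z=0$, the law at $z$ has density $\prod_t(1+b_tz)$, where the $b_t$ are functions of the future with $|b_t|\le C\vartheta^t$. So for bounded $g$, the conditional mean of $g$ is an entire function $\sum_nc_nz^n$ of exponential type, and $|c_n|\le C^{n+1}/n!$.

Since $\vartheta<\gamma$, the quantity $z(x)$ is a bounded linear functional of the filter $h(x)$ in (4). The series therefore has the form (4), and (b) holds. Thus the kernel does accommodate some processes of infinite memory, though by Theorem 1 none of them has a finite HMM.

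### C. A kernel with polynomial approximation

Write the Gaussian kernel as $e^{-D^2/\beta^2}$, where $D$ is the discounted Euclidean distance of Ref. [1]. Replace it by

$$
e^{-D/\beta}=\frac1{2\beta\sqrt\pi}\int_0^\infty e^{-sD^2}s^{-3/2}e^{-1/(4\beta^2s)}\,ds.
$$

This kernel has an expansion (3) with averaged coefficients. For $s\in[\gamma^{-2n},2\gamma^{-2n}]$, the coefficient of $S=\{1,\dots,n\}$ in $e^{-sD^2}$ is bounded below independently of $n$. The averaged coefficient is therefore at least $c\gamma^n$.

So $\eta_n$ now has norm at most $C(|\mathcal X|/\gamma)^{n/2}$. Lemma 2 then gives $\mathcal A(R)\le CR^{-c}$ for every hidden Markov process. Both kernels induce convergence in distribution, so that topology alone does not determine the approximation rate.

## VI. Concluding remarks

With a fixed discounted Gaussian kernel, hidden Markov processes fall into two classes. Finite-order Markov processes are represented exactly. All others have approximation error $\exp(-\Theta(\sqrt{\log R}))$, whether their predictive states are finite in number or uncountable, and whether or not they depend continuously on the past.

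Three questions remain. We have not matched the constants in Theorem 2, and the limiting constant, if it exists, would be an interesting invariant of the process. Our lower bounds concern the error averaged over pasts, and they leave open the rate at an individual past. Finally, the proofs use hidden paths, so they do not yet cover generalized HMMs that have no nonnegative presentation.

## References

[1] S. P. Loomis and J. P. Crutchfield, *Topology, convergence, and reconstruction of predictive states*, arXiv:2109.09203 (2021).

[2] L. Song, J. Huang, A. Smola, and K. Fukumizu, *Hilbert space embeddings of conditional distributions with applications to dynamical systems*, ICML (2009).

[3] K. Fukumizu, L. Song, and A. Gretton, *Kernel Bayes' rule: Bayesian inference with positive definite kernels*, J. Mach. Learn. Res. 14 (2013).

[4] B. Boots, G. Gordon, and A. Gretton, *Hilbert space embeddings of predictive state representations*, arXiv:1309.6819.

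[5] N. Brodu and J. P. Crutchfield, *Discovering causal structure with reproducing-kernel Hilbert space ε-machines*, arXiv:2011.14821.

[6] H. Johno, K. Nakamoto, and T. Saigo, *Remarks on kernel Bayes' rule*, arXiv:1507.01059.

[7] I. Klebanov, I. Schuster, and T. J. Sullivan, *A rigorous theory of conditional mean embeddings*, SIAM J. Math. Data Sci. 2 (2020).

[8] S. Smale and D.-X. Zhou, *Estimating the approximation error in learning theory*, Anal. Appl. 1 (2003).

[9] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton, *Optimal rates for regularized conditional mean embedding learning*, NeurIPS (2022).

[10] S. Boyd and L. O. Chua, *Fading memory and the problem of approximating nonlinear operators with Volterra series*, IEEE Trans. Circuits Syst. 32 (1985).

[11] Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, and M. Muehlebach, *Why linear recurrent memory works in partially observable reinforcement learning*, arXiv:2605.31261.

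[12] H. Jaeger, *Observable operator models for discrete stochastic time series*, Neural Comput. 12 (2000).

[13] N. F. Travers and J. P. Crutchfield, *Asymptotic synchronization for finite-state sources*, J. Stat. Phys. 145 (2011).

[14] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, *Invariant measure for quantum trajectories*, Probab. Theory Relat. Fields 174 (2019).

[15] D. Ruelle, *Zeta-functions for expanding maps and Anosov flows*, Invent. Math. 34 (1976).

[16] M. Pollicott, *Maximal Lyapunov exponents for random matrix products*, Invent. Math. 181 (2010).

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS (2005), Ch. 3.

[18] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer (2000), Ch. 2.

[19] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math. 7 (2007).

[20] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. 36 (1934).

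[21] M. Keane, *Strongly mixing g-measures*, Invent. Math. 16 (1972).
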